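# Interlacing of Empirical and True Errors in Nearest Neighbor Domain Description

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nearest neighbor one-class classifier rejects an object whose distance to its $k$-th nearest training object exceeds a threshold $\theta$. The threshold is commonly chosen from the empirical error, that is, the fraction of training objects rejected. This work determines what that fraction says about the true error, the probability of rejecting a new normal object. The only assumption is that the $n$ training objects are independent and identically distributed. For every fixed $A$, with probability at least $1-n^{-A}$ and simultaneously for all $k$ and $\theta$, the true error at rank $k$ lies between the empirical errors at ranks $k$ and $k+1$, up to $O((\ln n/n)^{1/3})$. The hidden constant depends only on $A$. The order of the remainder in the upper inequality, logarithm included, is optimal already on the real line. Hence the classifier can be calibrated on its own training set in any metric space, even when $k$ is proportional to $n$. If the two empirical errors are taken at ranks $k+1-s$ and $k+s$, with $s\le n^{1/2-\gamma}$ for a fixed $\gamma>0$, the optimal remainder is $(ns)^{-1/3}$ up to logarithmic factors.

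**Index Terms**—One-class classification, distance-based outliers, nearest neighbor distances, training-conditional validity, noise sensitivity.

## 1 Introduction

A one-class classifier is built from normal objects alone. The error that its designer can hope to control is therefore the probability of rejecting a new normal object, called here the *true error*, and also known as the false negative or false alarm rate.

A basic classifier of this kind rejects the objects having fewer than $k$ training objects within distance $\theta$. This is the distance-based definition of outlier [3], [4], and the Nearest Neighbor Domain Description rule (NNDD, for short) under the infinity norm [2]. Angiulli's Prototype-based Domain Description rule (PDD, for short) reproduces its decisions on the training set [1].

Two choices made in [1] motivate the present study. First, the link with statistical tests requires $k$ to be proportional to the training set size $n$; the three-sigma test corresponds to $k=0.0012n$. Second, in the large-scale experiments $\theta$ is tuned until a prescribed fraction of the training set is rejected. The same objects then serve as reference set and as test set, and the decisions on them are strongly dependent. It is not clear that the prescribed fraction means anything for new objects.

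The known guarantees are of three kinds.

*Held-out data.* If some objects are reserved for calibration, the true error can be controlled for any score [5], [6]. Without such a split, guarantees conditional on the training set fail for general scores [7], and can be recovered under stability assumptions [8].

*Regular distributions.* Under regularity assumptions on the distribution, nearest neighbor scores approach their population counterparts [9], [10].

*Leave-one-out estimates.* For the two-class $k$-nearest neighbor rule, there are distribution-free mean square bounds [11], [12] and exponential bounds depending on the dimension [12], [13]. A different estimate has a dimension-free exponential bound of range $O(\sqrt{(k+\ln n)/n})$ [14]. Closest to the present setting are the mean square bound of [15] for the one-class rule with $k=1$ and the general bounds of [16], [17] for data-dependent sets. For $\theta$ fixed in advance and $k\le n/2$, the theorem of [16] gives mean square error $O(\sqrt k/n)$, and so accuracy $n^{-1/4}$ when $k$ is proportional to $n$. This accuracy does not survive the tuning of $\theta$: at a data-dependent threshold the leave-one-out estimate can be wrong by a constant (Section 2.1).

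This work shows that a different relation does hold uniformly: the curves of the true errors and of the empirical errors interlace. The contributions are the following.

- For independent, identically distributed objects and any dissimilarity, with polynomially small failure probability, the true error at rank $k$ is between the empirical errors at ranks $k$ and $k+1$, up to $O((\ln n/n)^{1/3})$, for all $k$ and $\theta$ at once.
- Consequently, a threshold calibrated on the training set at rank $k+1$ controls the true error at rank $k$ up to the same remainder. No data are held out, and $k$ may be chosen after seeing the data.
- Widening the comparison to ranks $k+1-s$ and $k+s$, with $s\le n^{1/2-\gamma}$, reduces the remainder to $O(\ln n/(ns)^{1/3})$.
- In the same range of $s$, a remainder of order $(\ln n/(ns))^{1/3}$ is necessary in the upper inequality. For $s=1$ this matches the first result up to a constant factor.

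The proof uses several known ideas. The ghost sample comes from [18]. The decomposition into scales is related to those of [14], [19], [20], and the noise stability of majority is classical [21], [22]. The main new step turns a bound on *average* noise sensitivity into a conclusion holding with high probability, by conditioning on the neighborhoods of a few sensitive objects. It is reminiscent of regularization by random neighborhoods [23] and of correlation rounding [24].

Section 2 states the results and reduces them to a theorem on random bisections. Section 3 analyzes samples of low sensitivity, and Section 4 removes that restriction. Section 5 proves the lower bound. Section 6 draws conclusions.

## 2 The Interlacing Inequality

Throughout, $(\mathcal U,\mu)$ is a probability space and $\mathrm d:\mathcal U\times\mathcal U\to[0,\infty)$ is a measurable function with $\mathrm d(x,x)=0$. Symmetry and the triangle inequality are needed only in Section 2.2. The training set $D=(X_1,\dots,X_n)$ consists of $n\ge2$ independent objects with law $\mu$.

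For $1\le k\le n$, let $R_k(y)$ be the $k$-th smallest of $\mathrm d(y,X_1),\dots,\mathrm d(y,X_n)$. Set $R_k=0$ for $k\le0$ and $R_k=\infty$ for $k>n$. As in [1], a training object is its own first neighbor. The NNDD rule rejects $y$ when $R_k(y)>\theta$.

**Definition 2.1:** For $\theta\ge0$, the *true error* and the *empirical error* at rank $k$ are
$$F_k(\theta)=\mu\{y:R_k(y)>\theta\},\qquad e_k(\theta)=\frac1n\,\big|\{i:R_k(X_i)>\theta\}\big|.$$

Both quantities depend on $D$. The main result relates them.

**Theorem 2.2:** For every $A>0$ there is a constant $C$, depending only on $A$, such that with probability at least $1-n^{-A}$, for all $1\le k\le n$ and all $\theta\ge0$,
$$e_k(\theta)-\varepsilon_n\ \le\ F_k(\theta)\ \le\ e_{k+1}(\theta)+\varepsilon_n,\qquad \varepsilon_n=C\Big(\frac{\ln n}{n}\Big)^{1/3}.$$

A wider interval of ranks gives a smaller remainder.

**Theorem 2.3:** For every $A>0$ and $0<\gamma\le1/2$ there is a constant $C$, depending only on $A$ and $\gamma$, such that with probability at least $1-n^{-A}$, for all $1\le k\le n$, all $\theta\ge0$ and all integers $1\le s\le n^{1/2-\gamma}$,
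$$e_{k+1-s}(\theta)-\frac{C\ln n}{(ns)^{1/3}}\ \le\ F_k(\theta)\ \le\ e_{k+s}(\theta)+\frac{C\ln n}{(ns)^{1/3}}.$$

### 2.1 Relationship with the leave-one-out estimate

The quantity $e_{k+1}$ is the leave-one-out estimate of $F_k$. Neither it nor $e_k$ approximates $F_k$ uniformly.

To see this, let $\mu$ be uniform on $(0,1)$ and take the metric $\mathrm d(x,y)=\max\{x,y\}$ for $x\ne y$. Let $\theta$ be the $k$-th smallest training object. No training object has $k+1$ neighbors within $\theta$, so $e_{k+1}(\theta)=1$. Every new object below $\theta$ is accepted, so $F_k(\theta)=1-\theta$. The difference has mean $k/(n+1)$, which does not vanish when $k$ is proportional to $n$. On the other side, $e_1(0)=0$ while $F_1(0)=1$.

Theorem 2.2 says that large errors of the leave-one-out estimate occur only in the safe direction. This is what calibration requires.

**Corollary 2.4:** For $k<n$ and $0<\alpha<1$, let $\hat\theta_{k,\alpha}$ be the smallest $\theta\ge0$ with $e_{k+1}(\theta)\le\alpha$. With probability at least $1-n^{-A}$, for all such $k$ and $\alpha$,
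$$F_k(\hat\theta_{k,\alpha})\le\alpha+\varepsilon_n,$$
and $F_{k+1}(\theta)>\alpha-\varepsilon_n$ whenever $0\le\theta<\hat\theta_{k,\alpha}$.

*Proof.* Apply the upper inequality of Theorem 2.2 at rank $k$ and the lower inequality at rank $k+1$. □

### 2.2 Relationship with the PDD rule

The PDD rule associated with $D$ accepts $y$ when $\mathrm d(x,y)+R_k(x)\le\theta$ for some $x\in D$ [1]. Let $F^{\rm PDD}_k(\theta)$ be its true error.

**Corollary 2.5:** If $\mathrm d$ is a metric, then with probability at least $1-n^{-A}$, for all $1\le k\le n$ and $\theta\ge0$,
$$e_k(\theta)-\varepsilon_n\le F_k^{\rm PDD}(\theta)\le e_{k+1}(\theta/3)+\varepsilon_n .$$

*Proof.* The function $R_k$ is 1-Lipschitz. Hence
$$R_k(y)\le\min_{x\in D}\{\mathrm d(x,y)+R_k(x)\}\le3R_k(y),$$
where the second inequality follows by taking a nearest neighbor of $y$ for $x$. Thus $F_k(\theta)\le F_k^{\rm PDD}(\theta)\le F_k(\theta/3)$, and Theorem 2.2 applies. □

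Some loss in the threshold is necessary. Suppose that $\mu$ has no atoms, that distinct objects are at distance one, and that $2\le k<n$. Then $e_{k+1}(1)=0$, but the PDD rule rejects almost every new object for each $\theta<2$.

### 2.3 Relationship with random bisections

Let $V$ be a set of $2n$ vertices, and let each $v\in V$ have a neighborhood $B_v\subseteq V\setminus\{v\}$. Let $S$ be a uniformly random subset of $V$ of size $n$. Put $\deg(v)=|B_v\cap S|$ and
$$\mathrm{out}(k)=|\{v\notin S:\deg(v)<k\}|,\qquad \mathrm{in}(k)=|\{v\in S:\deg(v)+1<k\}|.$$
Also put
$$\Delta_1=n^{2/3}(\ln n)^{1/3},\qquad \Delta_s=n^{2/3}s^{-1/3}\ln n\quad(s\ge2).$$

**Theorem 2.6:** Let $a\ge2$ and $0<\gamma\le1/2$. There are $C$ and $n_0$, depending only on $a$ and $\gamma$, with the following property. For $n\ge n_0$, every family $(B_v)$, every integer $k$ and every integer $1\le s\le n^{1/2-\gamma}$, with probability at least $1-n^{-a}$,
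$$\mathrm{in}(k+1-s)-C\Delta_s\le\mathrm{out}(k)\le\mathrm{in}(k+s)+C\Delta_s.\tag{1}$$

*Proof of Theorems 2.2 and 2.3 from Theorem 2.6.* Set $a=A+5$, and for Theorem 2.2 set $\gamma=1/2$. Draw independent objects $(X_v)_{v\in V}$ from $\mu$, independently of $S$, and take $D=(X_v)_{v\in S}$. For a threshold $\theta$, let
$$B_v=\{w\ne v:\mathrm d(X_v,X_w)\le\theta\}.$$
Then $\mathrm{in}(j)=n\,e_j(\theta)$ for every integer $j$.

Condition on the $2n$ objects. As $\theta$ varies, at most $4n^2$ families $(B_v)$ occur. So (1) holds for all $\theta$, all $1\le k\le n$ and all admissible $s$, except with probability $4n^{4-a}$.

Next condition on $S$ and $D$ instead. The objects outside $S$ are independent with law $\mu$, and $\mathrm{out}(k)/n$ is the fraction of them with $R_k>\theta$. The Dvoretzky–Kiefer–Wolfowitz inequality [25] states that the empirical distribution function of $n$ independent observations is uniformly within $t$ of the true one, except with probability $2e^{-2nt^2}$. Hence
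$$|F_k(\theta)-\mathrm{out}(k)/n|\le\sqrt{a\ln n/n}$$
for all $k$ and $\theta$, except with probability $2n^{1-2a}$.

This error is $O(\Delta_s/n)$, and for large $n$ the two failure probabilities sum to at most $n^{-A}$. The remaining values of $n$ are covered by enlarging $C$. □

## 3 Analysis of Paired Samples

In this section and the next, $a,\gamma,k,s$ and $(B_v)$ are fixed, and $n$ is large in terms of $a$ and $\gamma$.

Let $p=(a+2)\ln n$. Let $\lambda_0$ be the largest integer power of two not exceeding
$$(p/n)^{2/3}\ \text{ if }s=1,\qquad (s^2/n)^{2/3}/p\ \text{ if }s\ge2 .\tag{2}$$
Then $1/n\le\lambda_0\le1/2$. Put $\lambda_j=2^j\lambda_0$ for $0\le j\le J$, where $\lambda_J=1$. Thus $J\le\log_2n$.

**Definition 3.1:** A *pairing* $\Pi$ consists of disjoint pairs of vertices, together with a specification of which unpaired vertices belong to $S$. A sign vector $\sigma$, with one coordinate per pair, completes $S$ by selecting one vertex from each pair.

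For the rest of this section $\Pi$ is fixed, $\sigma$ is uniform, and sums over $v$ run over the paired vertices. Write $i(v)$ for the pair of $v$ and $v'$ for its mate. Let $\chi_v=1$ if $v\notin S$ and $\chi_v=-1$ if $v\in S$. Define
$$N_v(\sigma)=\big|B_v\cap\big((S\setminus\{v\})\cup\{v'\}\big)\big|,\qquad f_v(\sigma)=\mathbf 1[N_v(\sigma)<k].$$
The function $N_v$ is integer-valued and affine in $\sigma$, with coefficients in $\{0,\pm\frac12\}$. It does not depend on the coordinate $i(v)$.

If $v\notin S$, then $N_v=\deg(v)$. If $v\in S$, then $\deg(v)\le N_v\le\deg(v)+1$, which is the source of the two consecutive ranks in Theorem 2.2. Put
$$W^+=\sum_{v\notin S}f_v-\sum_{v\in S}\mathbf 1[N_v<k+s-1],\qquad W^-=\sum_{v\in S}\mathbf 1[N_v<k+1-s]-\sum_{v\notin S}f_v .$$
If $u$ vertices are unpaired, it follows that
$$\mathrm{out}(k)-\mathrm{in}(k+s)\le W^++u,\qquad \mathrm{in}(k+1-s)-\mathrm{out}(k)\le W^-+u.\tag{3}$$

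### 3.1 Sensitivity to resampling

Give each pair $i$ a fresh uniform sign $\tau_i$ and a uniform mark $U_i\in[0,1]$, all independent. Let $H_j=\{i:U_i\le\lambda_j\}$. Let $\sigma^j$ agree with $\tau$ on $H_j$ and with $\sigma$ elsewhere. Define
$$z_{v,j}=\Pr\big(f_v(\sigma^j)\ne f_v(\sigma)\mid\sigma\big).$$

One more quantity is used for $s\ge2$. Let $h_v$ be the number of nonzero coefficients of $N_v$ in $H_0$, and let $\bar N_v$ be the average of $N_v$ over the coordinates in $H_0$. Call $v$ *doubtful* if
$$|\bar N_v-(k-\tfrac12)|\le\sqrt{p\,h_v},$$
and let $\zeta_v=\Pr(v\text{ is doubtful}\mid\sigma)$.

**Definition 3.2:** The *sensitivity* of $v$ is
$$Z_v=\frac{\zeta_v}{\sqrt{p\lambda_0}}+\sum_{j=0}^J2^{-j/4}\frac{z_{v,j}}{\sqrt{\lambda_j}} .$$
Given $K\ge1$, the vector $\sigma$ is *calm* if $\sum_vZ_v\le Kn$.

**Lemma 3.3:** For every paired vertex $v$, $\mathbb E Z_v\le12$.

*Proof.* Suppose that $N_v$ has $m$ nonzero coefficients. Fix $j<J$, so that $\lambda=\lambda_j\le1/2$, and let $h$ of these coefficients lie in $H_j$. Since $h$ is binomial,
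$$\mathbb E\frac h{m-h+1}=\sum_{h=1}^m\binom m{h-1}\lambda^h(1-\lambda)^{m-h}\le\frac\lambda{1-\lambda}\le2\lambda.\tag{4}$$
Given $H_j$, the part of $N_v$ outside $H_j$ is a translate of a binomial variable with $m-h$ fair trials. Each of its values has probability at most $(m-h+1)^{-1/2}$.

Resampling changes $N_v$ by an integer $\xi$ with $\mathbb E[\xi^2\mid H_j]=h/2$. Given the old and new signs on $H_j$, at most $|\xi|$ values of the outside part make $f_v$ change. By Jensen's inequality and (4),
$$\mathbb Ez_{v,j}\le\mathbb E\sqrt{\frac{h/2}{m-h+1}}\le\sqrt{\lambda_j}.$$
For $j=J$ the same bound is trivial.

If $h_v=0$, then $\bar N_v$ is an integer and $v$ is not doubtful. Otherwise, at most $2\sqrt{ph_v}+1\le3\sqrt{ph_v}$ values of the outside part make $v$ doubtful. So (4) gives $\mathbb E\zeta_v\le3\sqrt{2p\lambda_0}$. Altogether,
$$\mathbb EZ_v\le3\sqrt2+(1-2^{-1/4})^{-1}<12.\qquad\square$$

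### 3.2 Deviations of calm samples

Consider first the smoothed sum
$$W_0=\sum_v\chi_v\,\mathbb E[f_v(\sigma^0)\mid\sigma].$$

**Lemma 3.4:** The probability that $\sigma$ is calm and $|W_0|>42\sqrt{Kpn}\,\lambda_0^{-1/4}$ is at most $2(J+1)e^{-p}$.

*Proof.* Let $\varphi_{v,j}=f_v(\sigma^j)-f_v(\sigma^{j+1})$ for $j<J$, and $\varphi_{v,J}=f_v(\sigma^J)$. Put
$$G_j=\sum_v\chi_v\,\mathbb E[\varphi_{v,j}\mid\sigma],\qquad Q_j=\sum_v\mathbb E[\varphi_{v,j}^2\mid\sigma].$$
Then $W_0=\sum_jG_j$.

Fix $j$ and a real number $\beta$. Condition on the marks, on $\tau$, and on $\sigma$ outside $H_j$. This determines every $\varphi_{v,j}$, while the signs $\sigma_i$ with $i\in H_j$ remain independent and uniform. For each pair,
$$\cosh\big(\beta(\varphi_{v,j}-\varphi_{v',j})\big)\le\exp\big(\beta^2(\varphi_{v,j}^2+\varphi_{v',j}^2)\big).$$
Therefore
$$\mathbb E\exp\Big(\sum_{v:\,i(v)\in H_j}\big(\beta\chi_v\varphi_{v,j}-\beta^2\varphi_{v,j}^2\big)\Big)\le1 .$$

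Because $f_v$ ignores the coordinate $i(v)$, the event $i(v)\in H_j$ is independent of $(\sigma,\varphi_{v,j})$. The conditional expectation of the exponent given $\sigma$ is thus $\lambda_j(\beta G_j-\beta^2Q_j)$. Jensen's inequality yields
$$\mathbb E\exp\big(\lambda_j(\beta G_j-\beta^2Q_j)\big)\le1 .$$
For $x>0$, take $\beta=\pm\sqrt{p/(\lambda_jx)}$. By Markov's inequality,
$$\Pr\big(|G_j|>2\sqrt{px/\lambda_j},\ Q_j\le x\big)\le2e^{-p}.\tag{5}$$

If $\sigma$ is calm and $j<J$, then
$$Q_j\le\sum_v(z_{v,j}+z_{v,j+1})\le3Kn\,2^{j/4}\sqrt{\lambda_j}.$$
The last bound also holds for $j=J$, since $Q_J\le2n$. Use it as $x$ in (5). Outside an event of probability $2(J+1)e^{-p}$, every calm $\sigma$ satisfies
$$|W_0|\le2\sqrt{3Kpn}\,\lambda_0^{-1/4}\sum_{j\ge0}2^{-j/8}\le42\sqrt{Kpn}\,\lambda_0^{-1/4}.\qquad\square$$

The next lemma is needed only for Theorem 2.3.

**Lemma 3.5:** Let $s\ge2$. Outside an event of probability $2e^{-p}$, every calm $\sigma$ satisfies
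$$\max\{W^+-W_0,\ W^-+W_0\}\le\frac{16Kp^{3/2}n\sqrt{\lambda_0}}s+4p^{3/4}\sqrt{Kn}\,\lambda_0^{-1/4}+1 .$$

*Proof.* Replacing each $N_v$ by $2k-1-N_v$ turns $W^+$ into $W^-$ and $W_0$ into $-W_0$, and leaves the sensitivities unchanged. It is therefore enough to bound $W^+-W_0$, with failure probability $e^{-p}$, using only the affine form of the functions $N_v$.

Write $f_v^+=\mathbf 1[N_v<k+s-1]$. Let $Y_v=f_v(\sigma)-f_v(\sigma^0)$ if $v\notin S$, and $Y_v=f_v(\sigma^0)-f_v^+(\sigma)$ if $v\in S$. Let $Y$ be the sum of the $Y_v$ with $i(v)\in H_0$. Then $|Y|\le2n$ and, as in Lemma 3.4,
$$\mathbb E[Y\mid\sigma]=\lambda_0(W^+-W_0).\tag{6}$$

Condition on $H_0$ and on $\sigma$ outside $H_0$. This determines the set $T$ of pairs in $H_0$ that contain a doubtful vertex.

*(Pairs outside $T$.)* If $v$ is not doubtful, Hoeffding's inequality puts both $N_v(\sigma)$ and $N_v(\sigma^0)$ on the same side of $k-\frac12$ as $\bar N_v$, except with probability $4e^{-2p}$. In that case $Y_v\le0$, since $f_v\le f_v^+$.

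*(Pairs in $T$.)* By a fixed rule, split $T$ into groups of size $g=\lceil(s-1)^2/(4p)\rceil$ and at most one smaller group. For a vertex $v$ whose pair lies in a group $\Gamma$, let $\tilde N_v$ be the average of $N_v$ over the coordinates in $\Gamma$, and put
$$\tilde f_v=\mathbf 1[\tilde N_v<k+(s-1)/2].$$
The function $N_v$ depends on at most $g-1$ coordinates in $\Gamma$. Hence $|N_v-\tilde N_v|\le(s-1)/2$, except with probability $2e^{-2p}$. In that case $f_v\le\tilde f_v\le f_v^+$, and so
$$Y_v\le\chi_v\big(\tilde f_v-f_v(\sigma^0)\big).$$
The terms in parentheses do not depend on the coordinates of $\sigma$ in $\Gamma$. Summed over the group, the right sides form a sum of $|\Gamma|$ independent signs with coefficients of absolute value at most two. This sum is at most $4\sqrt{p|\Gamma|}$, except with probability $e^{-2p}$.

*(Conclusion.)* One has $\sum_\Gamma\sqrt{|\Gamma|}\le|T|/\sqrt g+\sqrt{|T|}$ and $1/\sqrt g\le4\sqrt p/s$. Therefore
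$$Y\le16p|T|/s+4\sqrt{p|T|}\tag{7}$$
outside an event $\mathcal E$ of probability at most $13ne^{-2p}$. By Markov's inequality, $2n\Pr(\mathcal E\mid\sigma)\le\lambda_0$, except with probability $26n^3e^{-2p}\le e^{-p}$.

Whether $v$ is doubtful does not depend on the mark of $i(v)$. So, for calm $\sigma$,
$$\mathbb E[\,|T|\mid\sigma]\le\lambda_0\sum_v\zeta_v\le\lambda_0Kn\sqrt{p\lambda_0}.$$
Take conditional expectations in (7), use the concavity of the square root, and apply (6). □

**Proposition 3.6:** There is a constant $C_1$, depending only on $a$, such that for every pairing and every $K\ge1$,
$$\Pr\big(\sigma\text{ is calm and }\max\{W^+,W^-\}>C_1K\Delta_s\big)\le n^{-a-1}.$$

*Proof.* Let $s=1$. Then $W^+=-W^-=\sum_v\chi_vf_v$, and every calm $\sigma$ satisfies
$$|W^+-W_0|\le\sum_vz_{v,0}\le Kn\sqrt{\lambda_0}.$$
By (2), this bound and that of Lemma 3.4 are both $O(Kp^{1/3}n^{2/3})$.

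Let $s\ge2$. By (2), the bounds of Lemmas 3.4 and 3.5 are both $O(Kp\,n^{2/3}s^{-1/3})$.

In either case the exceptional probability is at most $(2J+4)e^{-p}\le n^{-a-1}$. □

## 4 The Refinement Argument

Lemma 3.3 shows only that $\sigma$ is calm with probability at least $1-24/K$. This is far too weak for a union bound over $k$ and $\theta$. The difficulty is real: in the example of Section 2.1 with $k$ proportional to $n$, there is always a threshold at which a constant fraction of the objects are sensitive together.

The remedy is to pair vertices only within the cells of a partition. If $B_v$ is a union of cells, resampling the pairs does not change $|B_v\cap S|$. When a sample is not calm, the partition will be refined by the neighborhood of a vertex, weighted by its sensitivity.

Let $q=\lfloor(\gamma/2)\log_2n\rfloor$. For a sequence $w=(v_1,\dots,v_t)$ of vertices with $0\le t\le q$, the *cells* of $w$ are the classes of the partition of $V$ generated by
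$$B_{v_1},\{v_1\},\dots,B_{v_t},\{v_t\}.$$
There are at most $2^t+t$ cells. Call $S$ *balanced* if, for every such $w$,
$$\sum_{c\text{ cell of }w}\big|\,|c\cap S|-|c\setminus S|\,\big|\le n^{1/2+\gamma/3}.\tag{8}$$
Since $s\le n^{1/2-\gamma}$, the right side is at most $\Delta_s$.

**Lemma 4.1:** The set $S$ is balanced with probability at least $1-n^{-a-1}$.

*Proof.* First let the vertices join $S$ by independent fair coins. The left side of (8) is the maximum, over choices of one sign per cell, of a sum of $2n$ independent signs. Each such sum exceeds $n^{1/2+\gamma/3}$ with probability at most $\exp(-n^{2\gamma/3}/4)$.

The number of sequences and sign choices is at most
$$(q+1)(2n)^q\,2^{2^q+q}=\exp\big(O(n^{\gamma/2})\big).$$
Conditioning on $|S|=n$ multiplies probabilities by at most $2n+1$. A union bound completes the proof. □

**Definition 4.2:** A *state* $\omega$ of length $t$ consists of a sequence $w$ of $t$ vertices and a prescribed value of $|S\cap c|$ for each cell $c$ of $w$. The same symbol denotes the event that $S$ has these counts. Only states of positive probability are considered.

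Given a state $\omega$ and a set $S$ in it, draw a pairing $\Pi$ as follows. Independently in each cell $c$, choose a uniformly random maximum matching between $c\cap S$ and $c\setminus S$. Record which unpaired vertices belong to $S$. The number of unpaired vertices is the left side of (8).

Put $Z_v=0$ when $v$ is unpaired. Let $\bar Z_v(S)$ be the average of $Z_v$ over this random pairing.

**Lemma 4.3:** Let $\omega$ be a state with sequence $w$ of length less than $q$.

1. Given $\omega$ and $\Pi$, the vector $\sigma$ is uniform. In particular, $\mathbb E[\bar Z_v\mid\omega]\le12$ for every $v\in V$.
2. The function $\bar Z_v$ is constant on each state with sequence $(w,v)$ contained in $\omega$.

*Proof.* (Point 1) Given $\omega$, the set $S$ is uniform among the sets with the prescribed counts. The number of pairings available for $S$ depends only on these counts. So $(S,\Pi)$ is uniform among all compatible choices. Exchanging the roles of the two vertices of a pair preserves both the counts and compatibility. Hence all sign vectors are equally likely given $\Pi$, and Lemma 3.3 applies.

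(Point 2) Suppose that $S_1$ and $S_2$ have the same counts in all cells of $(w,v)$. Some permutation of $V$ preserves each of these cells and maps $S_1$ to $S_2$. It preserves the cells of $w$, so it maps the random pairing of $S_1$ to that of $S_2$. It also fixes $v$ and preserves $B_v$. The definition of $Z_v$ involves only $v$, $B_v$, $S$, $\Pi$ and fixed parameters, and no other neighborhood. Hence $\bar Z_v(S_1)=\bar Z_v(S_2)$. □

*Proof of Theorem 2.6.* Set
$$K=24\cdot2^{4(a+1)/\gamma},\qquad C=C_1K+1.$$
Let $\mathcal B$ be the event that $S$ is balanced and violates (1). This event depends on $S$ alone. Let $b_t$ be the maximum of $\Pr(\mathcal B\mid\omega)$ over the states $\omega$ of length $t$.

Fix a state $\omega$ of length $t<q$, with sequence $w$, and draw its random pairing. On $\mathcal B$ at most $\Delta_s$ vertices are unpaired, so (3) gives $\max\{W^+,W^-\}>C_1K\Delta_s$. By Point 1 of Lemma 4.3 and Proposition 3.6,
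$$\Pr(\mathcal B\text{ and }\sigma\text{ is calm}\mid\omega)\le n^{-a-1}.$$

If $\sigma$ is not calm, then $\sum_vZ_v>Kn$. Averaging over the pairing gives
$$\Pr(\mathcal B\text{ and }\sigma\text{ is not calm}\mid\omega)\le\frac1{Kn}\sum_{v\in V}\mathbb E[\mathbf 1_{\mathcal B}\bar Z_v\mid\omega].$$
For each $v$, split $\omega$ into the states with sequence $(w,v)$. On each of them $\bar Z_v$ is constant, by Point 2, and $\mathcal B$ has conditional probability at most $b_{t+1}$. Thus
$$\mathbb E[\mathbf 1_{\mathcal B}\bar Z_v\mid\omega]\le b_{t+1}\,\mathbb E[\bar Z_v\mid\omega]\le12\,b_{t+1}.$$
There are $2n$ vertices, so
$$b_t\le n^{-a-1}+\frac{24}K\,b_{t+1}.$$

The only state of length zero is the sure event, and $b_q\le1$. Moreover, $24/K\le1/2$ and $q\ge(\gamma/4)\log_2n$ for large $n$. Iteration gives
$$\Pr(\mathcal B)=b_0\le2n^{-a-1}+(24/K)^q\le3n^{-a-1}.$$
By Lemma 4.1, inequality (1) fails with probability at most $4n^{-a-1}\le n^{-a}$. □

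## 5 Optimality of the Rate

The cube root already appears for data concentrated on equally likely, well separated locations. The rule rejects the locations that are underrepresented in the training set, so the empirical error underestimates their mass. Passing from rank $k$ to rank $k+1$ compensates for this on average, but it changes nothing if no location has exactly $k$ objects.

**Theorem 5.1:** For every $0<\gamma\le1/2$ there is $c>0$ such that the following holds for all large $n$ and all integers $1\le s\le n^{1/2-\gamma}$. There is $M$ such that, for $\mu$ uniform on $\{1,\dots,M\}\subset\mathbb R$ with the usual distance and $\theta=1/2$, with probability at least $1-1/n$ some $k\in\{1,\dots,n\}$ satisfies
$$F_k(\theta)\ge e_{k+s}(\theta)+c\Big(\frac{\ln n}{ns}\Big)^{1/3}.$$

*Proof.* Set
$$M=\Big\lfloor\Big(\frac{\gamma\sqrt n\,\ln n}{6s}\Big)^{2/3}\Big\rfloor,\qquad\nu=\frac nM .$$
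Then $\nu\to\infty$ and, for large $n$,
$$M\ge n^{2\gamma/3},\qquad\frac{Ms}{\sqrt\nu}\le\frac\gamma6\ln n,\qquad\frac{\sqrt\nu}s\ge\frac{n^{2\gamma/3}}{\ln n}.$$
Let $n_j$ be the number of training objects at location $j$. Choose at least $\sqrt\nu/(2s)$ disjoint blocks of $s$ consecutive integers in $[\nu-\sqrt\nu,\nu]$. Consider two events:

(i) at least $M/10$ of the counts are smaller than $\nu-\sqrt\nu$;

(ii) some block contains none of the counts.

First let the $n_j$ be independent Poisson variables of mean $\nu$. By the central limit theorem, each is smaller than $\nu-\sqrt\nu$ with probability at least $0.15$. By Hoeffding's inequality, (i) fails with probability at most $e^{-M/200}$.

Every value of such a Poisson variable has probability at most $1/\sqrt\nu$. A given block is therefore empty with probability at least
$$(1-s/\sqrt\nu)^M\ge e^{-2Ms/\sqrt\nu}\ge n^{-\gamma/3}.$$
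When independent balls fall into disjoint bins, the occupancy numbers are negatively associated [26]. In particular, the probability that all bins are occupied is at most the product of the individual probabilities. So (ii) fails with probability at most $\exp(-n^{\gamma/3}/(2\ln n))$.

The actual counts are obtained by conditioning on $\sum_jn_j=n$, an event of probability at least $1/(e\sqrt n)$. Hence (i) and (ii) both hold for the actual counts with probability at least $1-1/n$.

Let $\{k,\dots,k+s-1\}$ be an empty block. Since $\nu-\sqrt\nu\le k\le\nu$,
$$F_k(\theta)-e_{k+s}(\theta)=\frac1n\sum_{j:\,n_j<k}(\nu-n_j)\ge\frac{M\sqrt\nu}{10\,n}=\frac1{10}\sqrt{\frac Mn}.$$
Substituting the value of $M$ gives the claim. □

At most $\sqrt n+1$ values of $k$ occur in this proof, so one of them gives a violation with probability greater than $1/n$. Thus, for $A\ge1$, the worst-case rate in Theorem 2.2 cannot be improved even for a single pair $(k,\theta)$ fixed in advance.

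## 6 Discussion and Conclusions

The radii $R_k(X_i)$ computed by the PDD method carry distribution-free information about new objects. Together with the radii of the next rank, they bracket the whole distribution of the $k$-th nearest neighbor distance of a new normal object. The bracket holds for all $k$ at once, and its worst-case remainder has order exactly $(\ln n/n)^{1/3}$. Dimension plays no role, since the upper bound uses no geometry and the lower bound is attained on the line.

The results have limits. The constants are large and grow exponentially with $A$, so the theorems identify rates and do not provide practical confidence intervals. For a small $k$ and a threshold fixed in advance, the mean square bounds of [15], [16] give a smaller error. The bracket itself can be wide, as Section 2.1 shows it sometimes must be. For $s\ge2$, a factor of at most $(\ln n)^{2/3}$ separates the upper and lower bounds.

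Two extensions remain open. One is to the NNDD rules based on other norms of the vector of neighbor distances. The other is a uniform leave-one-out bound for the PDD rule without the factor three of Corollary 2.5. In both cases the sensitivity of a decision is no longer determined by the counts within a single neighborhood, which is the property used in Lemma 4.3.

## References

[1] F. Angiulli, "Prototype-based domain description for one-class classification," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 34, no. 6, 2012.

[2] F. Angiulli, "Condensed nearest neighbor data domain description," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 29, no. 10, 2007.

[3] E. Knorr and R. Ng, "Algorithms for mining distance-based outliers in large datasets," in *Proc. VLDB*, 1998.

[4] S. Ramaswamy, R. Rastogi, and K. Shim, "Efficient algorithms for mining outliers from large data sets," in *Proc. SIGMOD*, 2000.

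[5] V. Vovk, "Conditional validity of inductive conformal predictors," in *Proc. Asian Conf. on Machine Learning*, 2012.

[6] S. Bates, E. Candès, L. Lei, Y. Romano, and M. Sesia, "Testing for outliers with conformal p-values," *Annals of Statistics*, vol. 51, 2023.

[7] M. Bian and R. F. Barber, "Training-conditional coverage for distribution-free predictive inference," *Electronic Journal of Statistics*, vol. 17, 2023.

[8] R. Liang and R. F. Barber, "Algorithmic stability implies training-conditional coverage for distribution-free prediction methods," arXiv:2311.04295.

[9] M. Zhao and V. Saligrama, "Anomaly detection with score functions based on nearest neighbor graphs," in *Proc. NIPS*, 2009.

[10] X. Gu, L. Akoglu, and A. Rinaldo, "Statistical analysis of nearest neighbor methods for anomaly detection," in *Proc. NeurIPS*, 2019.

[11] W. Rogers and T. Wagner, "A finite sample distribution-free performance bound for local discrimination rules," *Annals of Statistics*, vol. 6, 1978.

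[12] L. Devroye and T. Wagner, "Distribution-free inequalities for the deleted and holdout error estimates," *IEEE Trans. Information Theory*, vol. 25, 1979.

[13] A. Celisse and T. Mary-Huard, "Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier," *Journal of Machine Learning Research*, vol. 19, 2018.

[14] E. Bax, L. Weng, and X. Tian, "Speculate-correct error bounds for k-nearest neighbor classifiers," arXiv:1410.2500.

[15] A. Maurer, "Concentration of the missing mass in metric spaces," arXiv:2206.02012.

[16] S. Chatterjee, P. Diaconis, and S. Holmes, "Estimating the size of a set using cascading exclusion," arXiv:2508.05901.

[17] V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari, "A unified framework for probability estimation of data-dependent events," arXiv:2610.41244.

[18] V. Vapnik and A. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, 1971.

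[19] V. Feldman and J. Vondrák, "High probability generalization bounds for uniformly stable algorithms with nearly optimal rate," in *Proc. COLT*, 2019.

[20] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," in *Proc. COLT*, 2020.

[21] I. Benjamini, G. Kalai, and O. Schramm, "Noise sensitivity of Boolean functions and applications to percolation," *Publications Mathématiques de l'IHÉS*, vol. 90, 1999.

[22] Y. Peres, "Noise stability of weighted majority," arXiv:math/0412377.

[23] Y. Ishigami, "A simple regularization of hypergraphs," arXiv:math/0612838.

[24] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[25] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, 1990.

[26] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Structures and Algorithms*, vol. 13, 1998.
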